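# A Short Regret Analysis for Non-stationary Delayed Combinatorial Semi-Bandits with Causally Related Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with delayed feedback in a changing environment must forget old observations before the newest ones have arrived. Ghoorchian and Maghsudi studied this problem for combinatorial semi-bandits with causally related rewards and stated a regret bound for their policy, NDC-SEM. We give a short, self-contained proof of that bound with the same constants and the same range of the exploration parameter. The proof rests on one telescoping sum and one Gaussian integral. It yields a sharper inequality that does not involve the depth of the causal graph. The original analysis takes the graph to be recovered exactly after initialization, whereas we need only approximate recovery. We verify this condition for positive rewards and small regularization, and we show that the bound is false without some such condition.

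## I. Introduction

In many sequential decision problems, the outcome of an action is reported late, the reward distributions change, and the reward of one option influences the rewards of others. Ghoorchian and Maghsudi [1] model these three effects by the non-stationary delayed combinatorial (NDC) semi-bandit problem. Their policy, NDC-SEM, fits a Structural Equation Model (SEM) to the delayed feedback and selects arms by discounted Upper Confidence Bound (UCB) indices. Their main result, [1, Theorem 1], bounds its expected regret.

The proof in [1] cuts the horizon into blocks and sums over the values of up to $2s$ discounted counters, where $s$ is the number of arms selected per round. It then expands the causal effects in powers of the adjacency matrix and treats each power with an adaptation of the peeling inequality of [2].

We avoid all of these steps, by means of three observations.

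1. The discounted number of poorly informed selections of an arm stays bounded, so a telescoping sum counts them. This saves a factor of at least $e$ over the block argument, and the saving pays for all failures of the confidence intervals.
2. The rounds after a change point need to be discarded only once for all arms. We can therefore discard twice as many, after which the bias is so small that a single application of Markov's inequality suffices.
3. The graph enters the decision only through a nonnegative weight on each arm, so its paths play no role.

One qualification is necessary. The statement in [1] has no hypothesis on the graph estimate, but its proof uses the assertion that this estimate is exact after initialization. That assertion can fail, and the bound can fail with it. We prove an unconditional inequality with an explicit term for the graph error. It implies the bound of [1] whenever the assertion holds, and also under a weaker condition.

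### A. Related Works

The closest works are [1] and the analysis of discounted UCB by Garivier and Moulines [2]. From [2] we keep the removal of rounds after each change point and the separation of the estimation error into bias and noise. Charging a suboptimal round to its least observed arm follows Gai et al. [3]. Paying for delay by counting outstanding observations appears in Joulani et al. [4].

Our concentration step is the classical method of mixtures [5], which was applied to linear bandits in [6] and to discounted estimators by Russac et al. [7]. We use it only at a fixed time, so the difficulties with time-uniform discounted bounds identified by Wu [8] do not arise. Our counting lemma is an elementary relative of the discounted potential bound in [7]. We prove both steps in full.

The stationary causal model is due to Nourani-Koliji et al. [9]. Its regret bound also involves the depth of the graph. That dependence was removed in [10], which studies a different policy, based on change detection, without feedback delay. We know of no other proof of [1, Theorem 1].

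Sections II and III recall the model and the policy. Section IV states the results, and Section V concludes. The proofs are in Section VI.

## II. Problem Formulation

There are $N\ge2$ base arms, indexed by $[N]=\{1,\dots,N\}$, and a horizon $T>N$. The instantaneous reward vectors $\mathbf b_t\in[0,1]^N$ are independent over time and have means $\boldsymbol\beta_t$. The coordinates of one vector may be dependent. A time $\sigma\in\{2,\dots,T\}$ is a *change point* if $\boldsymbol\beta_\sigma\ne\boldsymbol\beta_{\sigma-1}$, and $\Upsilon_T$ is the number of change points.

The causal relations form an unknown directed acyclic graph whose longest path has length $p$. Its weighted adjacency matrix $\mathbf A$ is nonnegative and strictly upper triangular.

**Game Protocol:** Fix integers $s\ge1$ and $D\ge0$. In round $t$, the agent selects a decision vector $\mathbf x_t$ from $\mathcal X=\{\mathbf x\in\{0,1\}^N:\|\mathbf x\|_0\le s\}$. After a delay of $D$ rounds, it observes the vectors
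$$
\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t,\qquad \mathbf y_t=\mathbf A\mathbf y_t+\mathbf z_t .
$$
Its payoff is $\mathbf 1^\top\mathbf y_t$.

**Expected Regret:** Put $\mathbf c^\top=\mathbf 1^\top(\mathbf I-\mathbf A)^{-1}$. The expected payoff of $\mathbf x$ in round $t$ is $\mu_t(\mathbf x)=\sum_i\mathbf c[i]\boldsymbol\beta_t[i]\mathbf x[i]$. Let $\mathbf x_t^*$ maximize $\mu_t$ over $\mathcal X$, and let $\Delta_t(\mathbf x)=\mu_t(\mathbf x_t^*)-\mu_t(\mathbf x)$. The expected regret is
$$
\mathcal R_T(\mathcal X)=\mathbb E\sum_{t=1}^T\Delta_t(\mathbf x_t).
$$

## III. Decision-Making Strategy

We recall the two components of NDC-SEM from [1].

### A. Online Graph Learning under Delayed Feedback

Let $\mathbf Y_t=[\mathbf y_1\cdots\mathbf y_{t-D}]$ and $\mathbf Z_t=[\mathbf z_1\cdots\mathbf z_{t-D}]$. Given $\lambda\ge0$, the estimate $\hat{\mathbf A}_t$ minimizes
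$$
\|\mathbf Y_t-\mathbf A'\mathbf Y_t-\mathbf Z_t\|_2^2+\lambda\|\mathbf A'\|_1 \tag{1}
$$
over nonnegative, strictly upper triangular matrices $\mathbf A'$. Here $\|\cdot\|_1$ is the entrywise norm, and $\|\cdot\|_2$ may be read as the Frobenius or the spectral norm. We write $\hat{\mathbf c}_t^\top=\mathbf 1^\top(\mathbf I-\hat{\mathbf A}_t)^{-1}$. Every entry of $\hat{\mathbf c}_t$ is at least $1$.

### B. Adaptive Decision Vector Selection

For a discount factor $\gamma\in(0,1)$ and an exploration parameter $\xi>0$, define
$$
m_t=\sum_{\tau=1}^t\gamma^{t-\tau},\qquad h_t=\xi(s+1)\log m_t,\qquad \mathbf M_t[i]=\sum_{\tau=1}^{t-D}\gamma^{t-\tau}\mathbf x_\tau[i],
$$
$$
\hat{\boldsymbol\beta}_t[i]=\frac{\sum_{\tau=1}^{t-D}\gamma^{t-\tau}\mathbf x_\tau[i]\mathbf b_\tau[i]}{\mathbf M_t[i]},\qquad \mathbf C_t[i]=2\sqrt{\frac{h_t}{\mathbf M_t[i]}},\qquad \mathbf E_t=\hat{\boldsymbol\beta}_t+\mathbf C_t .
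$$
In rounds $1,\dots,N$, the policy plays the columns of an upper triangular matrix $\mathbf H$ that has unit diagonal and columns in $\mathcal X$. Afterward, it plays
$$
\mathbf x_t\in\underset{\mathbf x\in\mathcal X}{\operatorname{argmax}}\ \sum_i\hat{\mathbf c}_{t-1}[i]\,\mathbf E_{t-1}[i]\,\mathbf x[i]. \tag{2}
$$
All counts $\mathbf M_{t-1}[i]$ are positive once $t>N+D$. While some count is zero, any nonzero decision vector may be played. Any randomness in $\mathbf H$ or in tie-breaking is independent of the rewards.

## IV. Theoretical Analysis

Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $\Delta_t(\mathbf x)$ over $t\le T$ and $\mathbf x\in\mathcal X$. (If there are none, the regret is zero.) Let $w_{\max}$ be an almost sure upper bound on $\hat{\mathbf c}_{t-1}[i]\mathbf x_t[i]$ over $N<t\le T$ and $i\in[N]$. Put
$$
L=\frac1{1-\gamma},\qquad J=\max\left\{0,\frac{\log(h_N/L)}{\log\gamma}\right\},\qquad \ell=\left\lceil\frac{16\,\xi s^2w_{\max}^2(s+1)\log m_T}{\Delta_{\min}^2}\right\rceil .
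$$
The number $J$ is the waiting time $J(\gamma)$ of [1], taken to be zero when its formula is negative. Finally, let $Q_T$ be the expected number of rounds $t$, with $N+D+1<t\le T$, that violate
$$
\|\hat{\mathbf c}_{t-1}-\mathbf c\|_1\le\Delta_{\min}/12. \tag{3}
$$
The analysis in [1] uses $\hat{\mathbf A}_{t-1}=\mathbf A$ for all $t>N+D+1$, in which case $Q_T=0$.

**Theorem 1.** *Let $\xi>\frac1{2(s+1)}$. For every $\lambda\ge0$, NDC-SEM satisfies*
$$
\mathcal R_T(\mathcal X)\le\left[N+D+(N+5)L+2J\Upsilon_T+\frac{NT}{L}\left(\frac65\ell+D+\frac32\right)+Q_T\right]\Delta_{\max}. \tag{4}
$$
*If $Q_T\le NL^3$, and in particular under exact recovery, then with $\eta=4\sqrt{1-\frac1{2\xi(s+1)}}$,*
$$
\begin{aligned}
\mathcal R_T(\mathcal X)\le\Bigg[&1+J\Upsilon_T+\left\lceil\frac TL\right\rceil\left(\ell\gamma^{-L}+D\right)\\
&+2s^p\lceil L\rceil^{2s}\left(L+\left\lceil\frac{\log L}{\log(1+\eta)}\right\rceil^p\frac{TL^{-p}}{(1-\gamma^L)^p}\right)\Bigg]N\Delta_{\max}.
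\end{aligned}\tag{5}
$$

The proof is in Appendix VI-B.

Inequality (5) is the bound of [1, Theorem 1], written in terms of $L$ and $\ell$. If $w_{\max}$ is instead read as the random maximum along the trajectory, the same proof gives both inequalities with $\mathbb E[\ell]$ in place of $\ell$, because $\ell$ enters only through a pathwise count.

When $p\le2s$, the last term of (5) already exceeds the trivial bound $T\Delta_{\max}$. Inequality (4) has no such term. If $Q_T=0$ and the other parameters are fixed, the choice $L=1+\sqrt{T/(1+\Upsilon_T)}$ in (4) gives regret $O(\sqrt{T(1+\Upsilon_T)}\log T)$ for every $p$.

The next two statements are not used in the proof of Theorem 1. The first verifies the condition on $Q_T$. The second shows that neither this condition nor the convention $J\ge0$ can simply be omitted.

**Proposition 1.** *Suppose that $\mathbf b_t[t]>0$ almost surely for $t=1,\dots,N$. Then $Q_T=0$ for $\lambda=0$, and $Q_T\to0$ as $\lambda\downarrow0$. Hence, for $\xi>\frac1{2(s+1)}$, inequality (5) holds for all sufficiently small $\lambda\ge0$.*

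**Proposition 2.** *Inequality (5) fails for some instance with $\xi>\frac1{2(s+1)}$ in each of the following cases:*

*(i) the condition on $Q_T$ is dropped, $\lambda>0$ is any prescribed number, and the rewards are Bernoulli;*

*(ii) the condition on $Q_T$ is dropped, the rewards are positive, and $\lambda$ is large;*

*(iii) $Q_T=0$, but $J$ is allowed to be negative.*

Both are proved in Appendix VI-C.

## V. Conclusion

The regret bound of NDC-SEM follows from the usual optimism argument, a telescoping count, and a fixed-time mixture inequality. This route removes the depth of the graph from the bound and isolates the cost of graph learning in the term $Q_T$. Proposition 2 shows that this cost can be large when rewards may vanish. A natural next step is to analyze an initialization that continues until every arm has returned a positive reward.

## VI. Appendix

### A. Notations

A round $t\le T$ is *settled* if $t>N+D+5L$ and $\boldsymbol\beta_\tau=\boldsymbol\beta_t$ for every round $\tau$ with $t-2J\le\tau\le t$. A change point $\sigma$ violates the second condition only for $\sigma\le t\le\sigma-1+2J$. Therefore,
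$$
\#\{t\le T: t\text{ is not settled}\}\le N+D+5L+2J\Upsilon_T. \tag{6}
$$
We also use the immediate facts that $h_t$ is increasing in $t$ and that
$$
\mathbf M_t[i]\le m_t=L(1-\gamma^t)\le L,\qquad \gamma^L\le e^{-1},\qquad \gamma^J\le h_N/L .
$$

### B. Main Results

**Lemma 1.** *On every trajectory, for every arm $i$ and every $q\ge0$,*
$$
\#\{t\le T:\mathbf x_t[i]=1,\ \mathbf M_{t-1}[i]\le q\}\le L+\frac TL(q+D+1).
$$

*Proof.* Let $u_t$ be the indicator that round $t$ is counted. Put $K_0=0$ and $K_t=\gamma K_{t-1}+u_t$, so that $K_t=\sum_{\tau\le t}\gamma^{t-\tau}u_\tau\le L$.

If $u_t=1$, separating the last $D+1$ rounds and using $u_\tau\le\mathbf x_\tau[i]$ gives
$$
K_t\le\gamma\mathbf M_{t-1}[i]+D+1\le q+D+1.
$$
If $u_t=0$, then $K_t\le K_{t-1}$. Hence $K_t\le q+D+1$ for all $t$, and
$$
\sum_{t=1}^Tu_t=\sum_{t=1}^T(K_t-\gamma K_{t-1})=K_T+\frac1L\sum_{t=1}^{T-1}K_t\le L+\frac TL(q+D+1).\qquad\blacksquare
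$$

**Lemma 2.** *Let $\xi>\frac1{2(s+1)}$ and $L>5$. For every settled round $t$ and every arm $i$,*
$$
\mathbb P\Big[\,|\hat{\boldsymbol\beta}_{t-1}[i]-\boldsymbol\beta_t[i]|>\mathbf C_{t-1}[i]\,\Big]\le\frac1{2L}.
$$

*Proof.* Write $m=m_{t-1}$, $h=h_{t-1}$ and $M=\mathbf M_{t-1}[i]$. Since $t-1\ge5L$, we have $m\ge(1-e^{-5})L>0.99L$, and so $h>\frac12\log m>\frac12$.

For $1\le\tau\le t-1-D$, put $a_\tau=\gamma^{t-1-\tau}\mathbf x_\tau[i]\in[0,1]$. Then $M=\sum_\tau a_\tau$ and $M(\hat{\boldsymbol\beta}_{t-1}[i]-\boldsymbol\beta_t[i])=S+B$, where
$$
S=\sum_\tau a_\tau(\mathbf b_\tau[i]-\boldsymbol\beta_\tau[i]),\qquad B=\sum_\tau a_\tau(\boldsymbol\beta_\tau[i]-\boldsymbol\beta_t[i]).
$$
Only rounds $\tau<t-2J$ contribute to the bias $B$. As $\gamma^J\le h/L$ and $\gamma>\frac12$,
$$
|B|\le L\gamma^{2J-1}\le 2h^2/L. \tag{7}
$$

Each $a_\tau$ is determined before $\mathbf b_\tau$ is drawn. By Hoeffding's lemma, for every real $\theta$, the conditional mean of $\exp(\theta a_\tau(\mathbf b_\tau[i]-\boldsymbol\beta_\tau[i]))$ given the past is at most $\exp(\theta^2a_\tau^2/8)\le\exp(\theta^2a_\tau/8)$. Successive conditioning gives $\mathbb E\exp(\theta S-\theta^2M/8)\le1$. Integrating this against the Gaussian density $e^{-\theta^2/8}/\sqrt{8\pi}$ yields
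$$
\mathbb E[W]\le1,\qquad\text{where}\quad W=\frac1{\sqrt{1+M}}\exp\left(\frac{2S^2}{1+M}\right). \tag{8}
$$

Now suppose that the event in the lemma occurs, that is, $|S+B|>2\sqrt{hM}$. Rewards lie in $[0,1]$, so $|S+B|\le M$, which forces $4h<M\le L$. By (7), $|B|\le h/2\le\frac14\sqrt{hM}$, and hence $|S|>\frac74\sqrt{hM}$. Since $M>4h>2$,
$$
\frac{2S^2}{1+M}>\frac{49}{8}\cdot\frac23\,h>4h>2\log m .
$$
Using $\sqrt{1+L}\le0.49L$ for $L\ge5$, we obtain
$$
W>\frac{m^2}{\sqrt{1+L}}\ge\frac{0.98L^2}{0.49L}=2L.
$$
By (8) and Markov's inequality, this has probability at most $1/(2L)$. $\blacksquare$

#### 1) Proof of Theorem 1

Since $\gamma^{-L}\ge e$ and $s\ge1$, the right side of (5) is at least
$$
\left[1+J\Upsilon_T+\frac TL(e\ell+D)+2L^3\right]N\Delta_{\max}. \tag{9}
$$
Recall that $N\ge2$ and $\ell\ge1$. If $L\le5$ or $D\ge L$, then both (9) and the right side of (4) are at least $T\Delta_{\max}$, and there is nothing to prove. Assume from now on that $L>5$ and $D<L$.

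Call a round $t$ *regular* if it is settled, (3) holds, and $|\hat{\boldsymbol\beta}_{t-1}[j]-\boldsymbol\beta_t[j]|\le\mathbf C_{t-1}[j]$ for all $j$. By (6) and Lemma 2, the expected number of other rounds is at most
$$
N+D+5L+2J\Upsilon_T+Q_T+\frac{NT}{2L}. \tag{10}
$$

Consider a regular round with $\Delta_t(\mathbf x_t)>0$, and let $i$ be a selected arm with the smallest count $\mathbf M_{t-1}[i]$. Then
$$
\begin{aligned}
\frac{11}{12}\Delta_{\min}
&\le\sum_j\hat{\mathbf c}_{t-1}[j]\,\boldsymbol\beta_t[j]\,(\mathbf x_t^*[j]-\mathbf x_t[j])\\
&\le\sum_j\hat{\mathbf c}_{t-1}[j]\,(\mathbf E_{t-1}[j]-\boldsymbol\beta_t[j])\,\mathbf x_t[j]
\ \le\ 4sw_{\max}\sqrt{\frac{h_T}{\mathbf M_{t-1}[i]}} .
\end{aligned}
$$
The first inequality uses (3). The second uses $\boldsymbol\beta_t\le\mathbf E_{t-1}$ and the selection rule (2). The third uses $\mathbf E_{t-1}-\boldsymbol\beta_t\le2\mathbf C_{t-1}$.

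It follows that $\mathbf M_{t-1}[i]\le(\frac{12}{11})^2\ell\le\frac65\ell$. By Lemma 1, applied to each arm, the number of regular rounds with a positive gap is at most
$$
NL+\frac{NT}{L}\left(\frac65\ell+D+1\right). \tag{11}
$$
Each round costs at most $\Delta_{\max}$, so adding (10) and (11) proves (4).

Finally, let $Q_T\le NL^3$. We have $2J\Upsilon_T\le NJ\Upsilon_T$, $\ \frac65\ell+\frac32\le2.7\ell<e\ell$, and
$$
N+D+(N+5)L+Q_T\le N(1+4L+L^3)\le N(1+2L^3).
$$
Thus the right side of (4) is at most (9), which proves (5). $\blacksquare$

### C. Additional Results regarding the Hypotheses

The true matrix $\mathbf A$ is feasible in (1) and has zero residual. Comparing objective values gives
$$
\|(\mathbf A-\hat{\mathbf A}_t)\mathbf Y_t\|_2^2\le\lambda\|\mathbf A\|_1. \tag{12}
$$

#### 1) Proof of Proposition 1

The matrix $\mathbf Z=[\mathbf z_1\cdots\mathbf z_N]$ is upper triangular with diagonal entries $\mathbf b_t[t]>0$. Hence $\mathbf Y=(\mathbf I-\mathbf A)^{-1}\mathbf Z$ is almost surely invertible, and it does not depend on $\lambda$. For $t\ge N+D$, it consists of the first $N$ columns of $\mathbf Y_t$, so (12) gives
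$$
\|\mathbf A-\hat{\mathbf A}_t\|_2\le\sqrt{\lambda\|\mathbf A\|_1}\,\|\mathbf Y^{-1}\|_2 .
$$
By continuity of matrix inversion, there is a $\delta>0$ such that $\|\mathbf A-\hat{\mathbf A}_{t-1}\|_2\le\delta$ implies (3). Therefore,
$$
Q_T\le T\,\mathbb P\Big[\sqrt{\lambda\|\mathbf A\|_1}\,\|\mathbf Y^{-1}\|_2>\delta\Big].
$$
The right side vanishes at $\lambda=0$ and tends to zero as $\lambda\downarrow0$. $\blacksquare$

#### 2) Proof of Proposition 2

Take $N=4$, $s=1$ and $D=0$, so that $\mathbf H=\mathbf I$. Let the only nonzero entries of $\mathbf A$ be $\mathbf A[1,2]=\mathbf A[2,3]=\mathbf A[3,4]=\kappa$. Then $p=3$ and $\mathbf c[j]=1+\kappa+\dots+\kappa^{j-1}$. Let $L$ be a large integer and $T=L^4$. For $\xi\ge\frac12$, the bracket in (5) equals
$$
J\Upsilon_T+O(L^3\ell+L^3\log^3L), \tag{13}
$$
with an absolute implied constant.

In (i) and (ii), we take $\xi=\frac12$ and $\Upsilon_T=0$. If $w_{\max}\le3\Delta_{\min}$, then $\ell=O(\log L)$. By (13), we can fix $L$, independently of $\kappa$ and $\lambda$, so that the right side of (5) is below $T\Delta_{\max}/3$ whenever $w_{\max}\le3\Delta_{\min}$.

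(i) Let arms $1,2,3$ always return $1$, and let arm $4$ be Bernoulli with mean $\frac12$. Fix $\lambda>0$ and let $\kappa\to\infty$. Arm $4$ is optimal, and both $\Delta_{\min}$ and $\Delta_{\max}$ are asymptotic to $\kappa^3/2$.

Suppose that arm $j$ has returned $1$ by time $t$. The corresponding observation is $\mathbf y=(\mathbf I-\mathbf A)^{-1}\mathbf e_j$, where $\mathbf e_j$ is the $j$th unit vector. Its residual
$$
\mathbf r=(\mathbf A-\hat{\mathbf A}_t)\mathbf y=(\mathbf I-\hat{\mathbf A}_t)\mathbf y-\mathbf e_j
$$
is supported on coordinates smaller than $j$, and has norm at most $\sqrt{3\lambda\kappa}$ by (12). Moreover, $\hat{\mathbf c}_t^\top\mathbf r=\mathbf c[j]-\hat{\mathbf c}_t[j]$. Induction on $j$ gives $\hat{\mathbf c}_t[j]=(1+o(1))\kappa^{j-1}$ for such arms, uniformly over $t\ge4$ and over trajectories.

If arm $4$ has not yet returned $1$, then the fourth row of $\mathbf Y_t$ is zero. The penalty in (1) forces the fourth column of $\hat{\mathbf A}_t$ to vanish, so $\hat{\mathbf c}_t[4]=1$. For large $\kappa$, we may therefore take $w_{\max}\le3\Delta_{\min}$.

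With probability $\frac12$, arm $4$ returns $0$ in round $4$. Until it is played again, its weighted index in (2) is at most $2\sqrt{\gamma^{-T}\log L}$, which does not depend on $\kappa$. The weighted index of arm $2$ is at least $(1+o(1))\kappa$. For large $\kappa$, arm $4$ is thus never played again up to time $T$, and
$$
\mathcal R_T(\mathcal X)\ge\tfrac12(T-1)\Delta_{\min}>T\Delta_{\max}/3 .
$$

(ii) Let all rewards equal $1$, and let $\kappa=10$. Then $\Delta_{\min}=1000$ and $\Delta_{\max}=1111$. Only finitely many data sets can occur up to time $T$. On each, the squared loss $f$ in (1) is convex, so $f(\mathbf A')\ge f(\mathbf 0)-G\|\mathbf A'\|_1$ with a common constant $G$.

For $\lambda>G$, every estimate is zero, and we may take $w_{\max}=1$. The policy then selects the arm with the smallest discounted count, so it cycles through the four arms. Its regret is at least $\frac34T\Delta_{\min}>T\Delta_{\max}/3$.

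(iii) Let $\kappa=1$ and $\lambda=0$. Let the reward of arm $1$ alternate between $1$ and $\frac12$, and let all other rewards equal $1$. Then the graph is recovered exactly, $\Upsilon_T=T-1$, $\Delta_{\min}=1$, and we may take $w_{\max}\le4$.

Choose $\xi$ so that $h_N=eL$. Then $\ell=O(L\log L)$, while the untruncated value of $J$ is $1/\log\gamma\le-(L-1)$. By (13), the bracket in (5) is at most $-(L-1)(T-1)+O(T\log L)$. This is negative for large $L$, whereas the regret is nonnegative. $\blacksquare$
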